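# Distribution-Free Analysis of the Shapley Value Test for Sensor Anomaly Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang and Blum compared two tests for an attack on a given sensor. One thresholds the Shapley value computed from log-likelihood ratio classifiers, and the other thresholds the log-likelihood ratio of that sensor alone. Their results for dependent data concern two Gaussian or Laplacian sensors. We compare the tests for arbitrary distributions, arbitrary priors and any number $N$ of sensors.

For $N=2$ the Shapley test is never worse, which corrects the claim that negative correlation can make it inferior. For every $N\ge3$ and all priors it can be strictly worse, even under a constant additive attack. Its loss is always limited. If some $k$ sensors, including the one under test, allow error probability $p$, then the optimized Shapley test has error probability at most $p+\frac12p^{1/k}$. In particular, its error probability is at most $3/2$ times that of the single-sensor test. For every $k\ge2$, the exponent $1/k$ and the coefficient $1/2$ are best possible. At the Bayes threshold the bound is $p+p^{1/k}$, and the worst-case ratio to the single-sensor test, taken over all $N$, is exactly $2$.

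**Index Terms:** Shapley value, anomaly localization, dependent observations, probability of error

## I. Introduction

When a sensor network is attacked, the operator needs to know which readings to distrust. The Shapley value [3] has been proposed for this purpose [4], [5]. It combines classifiers built on all subsets of the sensors, so its cost grows exponentially with the size of the network. We ask what this cost guarantees.

Let $x_1,\dots,x_N$ be the observations and let $\mathcal N=\{1,\dots,N\}$. Let $v(S)$ be a soft classifier that uses the observations $x_S$ with indices in $S$. The Shapley value of sensor 1 is

$$
\phi=\sum_{S\ni 1}w_S\,\bigl(v(S)-v(S\setminus\{1\})\bigr),\qquad
w_S=\frac{(|S|-1)!\,(N-|S|)!}{N!}. \tag{1}
$$

Fang and Blum [1] take $v(S)$ to be the log-likelihood ratio of $x_S$. They compare the error probabilities $P_{e,\phi}$ and $P_{e,v}$ obtained by optimally thresholding $\phi$ and $v(1)$. Their comparison theorem [1, Thm. III.6] treats two Gaussian sensors with equal priors and a constant attack. It asserts that $P_{e,\phi}<P_{e,v}$ for correlation near $1$, and that the reverse holds for correlation near $-1$.

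We remove the restrictions on the distribution, the form of the attack, the priors and the number of sensors. Our main result, Theorem III.3, states that

$$
P_{e,\phi}\le P_{e,T}+\tfrac12P_{e,T}^{1/|T|}\qquad\text{for every }T\ni1,
$$

where $P_{e,T}$ is the smallest error probability attainable from $x_T$. Hence $P_{e,\phi}\le\frac32P_{e,v}$ always. Also, the Shapley test is strictly superior as soon as one set $T$ satisfies $P_{e,T}<P_{e,v}^{|T|}$. This is a distribution-free version of the high-correlation condition in [1].

We also show that $P_{e,\phi}\le P_{e,v}$ holds for all models exactly when $N\le2$. The second assertion of [1, Thm. III.6] is therefore false, but the inferiority it describes does occur with three sensors.

Matching examples show that our bounds are sharp, with one exception. For the optimized threshold, we show only that the worst-case value of $P_{e,\phi}/P_{e,v}$ lies in $(1,3/2]$.

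## II. Literature Review

### A. Shapley Value in Sensor Anomaly Localization

Blum, Fang and Freytag [2] began the statistical study of the proposals in [4], [5], using classifiers built from the unattacked density. Fang and Blum [1] introduced the formulation used here, and theirs is the closest earlier work. Both papers prove that the two tests coincide for independent observations. In [1, Thms. III.3–III.5], the tests are also shown to use different statistics in three bivariate models. Neither paper bounds the error for general dependent data.

### B. Theoretical Analysis of the Shapley Value for Machine Learning

Counterexamples in [6], [7] show that Shapley values can misrepresent the relevance of features. The work in [8] bounds errors in global feature importance in terms of prediction error. These papers evaluate the Shapley value as a measure of importance, whereas we evaluate it as a test statistic.

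### C. Combining Likelihood Ratios

In our setting, $\phi$ is a logarithmic opinion pool of the classifiers that see sensor 1. See [9] for guarantees for such pools under logarithmic loss.

Our upper bound borrows two ideas. Likelihood ratios can be averaged under arbitrary dependence, as in the theory of e-values [10]. A random threshold can improve Markov's inequality [11]. The last theorem uses Chernoff's method [12].

## III. Analytical Results

We make the following assumptions, which include all the dependent cases in [1].

1. Sensor 1 is unattacked under class $C_0$ and attacked under class $C_1$. The priors $\pi_0,\pi_1$ are positive, and the data have a pdf or pmf $f(\mathbf x|C_i)$ under each class.
2. The joint distribution of $(x_2,\dots,x_N)$ is the same under both classes.
3. The classifiers are $v(S)=\ln\bigl(f(x_S|C_1)/f(x_S|C_0)\bigr)$, with $v(\emptyset)=0$.

Write $\Pr_i$ and $E_i$ for probability and expectation under $C_i$. Define

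$$
P_{e,\phi}(\tau)=\pi_0\Pr\nolimits_0(\phi>\tau)+\pi_1\Pr\nolimits_1(\phi\le\tau),\qquad
P_{e,\phi}=\inf_\tau P_{e,\phi}(\tau).
$$

We call $\tau_0=\ln(\pi_0/\pi_1)$ the *Bayes threshold*. Deciding for $C_1$ when $v(T)>\tau_0$ is optimum among all tests based on $x_T$ [1, Thm. III.2]. Its error probability is $P_{e,T}$, and $P_{e,v}=P_{e,\{1\}}$.

Assumption 2 gives $v(S)=0$ when $1\notin S$, so

$$
\phi=\sum_{S\ni1}w_S\,v(S). \tag{2}
$$

Almost surely, no term equals $+\infty$ under $C_0$ and no term equals $-\infty$ under $C_1$. Thus $\phi$ is well defined in $[-\infty,\infty]$.

In a uniformly random ordering of the sensors, $w_S$ is the probability that $S$ consists of sensor 1 and its predecessors. So the weights sum to one, each cardinality has total weight $1/N$, and

$$
\sum_{S\supseteq T}w_S=\Pr(\text{sensor 1 is last in }T)=\frac1{|T|}\qquad(T\ni1). \tag{3}
$$

This description also shows that $\phi$ is unchanged if we add *idle* sensors, meaning sensors independent of the class and of the existing data.

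### A. Two Dependent Sensors

We start with the smallest network.

**Theorem III.1.** *Let $N=2$, and let $\mathcal D$ be the set on which the tests $\phi>\tau_0$ and $v(1)>\tau_0$ disagree. Then*

$$
P_{e,v}-P_{e,\phi}(\tau_0)=\int_{\mathcal D}\bigl|\pi_1f(\mathbf x|C_1)-\pi_0f(\mathbf x|C_0)\bigr|\,d\mathbf x, \tag{4}
$$

*with a sum in the discrete case. Hence $P_{e,\phi}\le P_{e,v}$, and the inequality is strict if $\mathcal D$ has positive probability.*

*Proof.* Put $a=v(1)-\tau_0$ and $b=v(1,2)-\tau_0$, so that $\phi-\tau_0=(a+b)/2$. If $a\le0<a+b$, then $b>0$. If $a+b\le0<a$, then $b<0$.

The sign of $b$ is the sign of $\pi_1f(\mathbf x|C_1)-\pi_0f(\mathbf x|C_0)$. So on $\mathcal D$ this difference is nonzero, the Shapley test makes the optimum decision, and the $v(1)$ test makes the other decision. Integrating the difference in cost gives (4). ∎

This determines which test is better in the three bivariate models of [1].

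**Corollary III.2.** *For every correlation parameter with $0<|\rho|<1$, we have $P_{e,\phi}<P_{e,v}$ in each of the following cases:*

1. *bivariate Gaussian data, a constant additive attack $A\ne0$, and any priors;*
2. *bivariate Gaussian data, an independent additive Gaussian attack of positive variance, and equal priors;*
3. *bivariate Laplacian data with pdf proportional to $\exp(-\frac12\sqrt{\mathbf x^T\Sigma^{-1}\mathbf x})$, a constant additive attack $A\ne0$, and equal priors.*

*Proof.* In each case the densities are positive and the classifiers are continuous. Use $a$ and $b$ as above. It suffices to find $(x_1^*,x_2^*)$ such that $a$ changes sign at $x_1^*$ and $b(x_1^*,x_2^*)\ne0$. Then, on a nearby open set, $a$ and $b$ have opposite signs and $|a|<|b|$. That set lies in $\mathcal D$.

In case 1, $a$ is affine and nonconstant, and $b$ is affine with a nonzero coefficient of $x_2$.

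In case 2, $a$ is quadratic. It takes both signs because the two marginal pdfs differ. The attack reduces the magnitude of the correlation and so changes $\mathrm{Var}(x_2|x_1)$. Hence $b$ has a nonzero coefficient of $x_2^2$.

In case 3, completing the square in $x_2$ shows that the unattacked marginal pdf of $x_1$ is strictly decreasing in $|x_1|$. So $a$ changes sign at $A/2$. There, $b$ has the sign of $A(\Sigma^{-1})_{12}\,x_2$, which is nonzero for $x_2\neq0$. ∎

Case 1 contradicts part 2 of [1, Thm. III.6]. The proof given there takes the coefficient $A\rho/(2(1-\rho^2)\sigma^2)$ to be positive for $A>0$, but it is negative when $\rho<0$. Replacing $x_2$ by $-x_2$ shows directly that neither error probability can depend on the sign of $\rho$.

### B. Any Number of Dependent Sensors

#### 1) Bounds on the Error of the Shapley Test

**Theorem III.3.** *For every $N$ and every set $T\ni1$ with $|T|=k$,*

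$$
P_{e,\phi}\le P_{e,T}+\tfrac12P_{e,T}^{1/k}, \tag{5}
$$

$$
P_{e,\phi}(\tau_0)\le P_{e,T}+P_{e,T}^{1/k}. \tag{6}
$$

*In particular, $P_{e,\phi}\le\frac32P_{e,v}$ and $P_{e,\phi}(\tau_0)\le2P_{e,v}$. If $P_{e,T}<P_{e,v}^{\,k}$ for some such $T$, then $P_{e,\phi}<P_{e,v}$.*

*Proof.* Let $\Gamma=\{v(T)>\tau_0\}$, so that $P_{e,T}=\pi_0\Pr_0(\Gamma)+\pi_1\Pr_1(\Gamma^c)$. For every $\tau$,

$$
P_{e,\phi}(\tau)\le P_{e,T}+\pi_0\Pr\nolimits_0(\phi>\tau,\ \Gamma^c)+\pi_1\Pr\nolimits_1(\phi\le\tau,\ \Gamma). \tag{7}
$$

For every $S$ we have $E_0[e^{v(S)}\mathbf 1_{\Gamma^c}]\le1$. If $S\supseteq T$, then $\Gamma$ is determined by $x_S$, and a change of measure gives the stronger bound $E_0[e^{v(S)}\mathbf 1_{\Gamma^c}]\le\Pr_1(\Gamma^c)$. Hölder's inequality, with (2) and (3), yields

$$
E_0[e^{\phi}\mathbf 1_{\Gamma^c}]\le\prod_{S\ni1}\bigl(E_0[e^{v(S)}\mathbf 1_{\Gamma^c}]\bigr)^{w_S}\le\Pr\nolimits_1(\Gamma^c)^{1/k}.
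$$

Exchanging the classes gives $E_1[e^{-\phi}\mathbf 1_\Gamma]\le\Pr_0(\Gamma)^{1/k}$. Since $e^{\tau_0}=\pi_0/\pi_1$ and $u\mapsto u^{1/k}$ is concave,

$$
\begin{aligned}
I&:=\pi_0E_0[e^{\phi-\tau_0}\mathbf 1_{\Gamma^c}]+\pi_1E_1[e^{\tau_0-\phi}\mathbf 1_\Gamma]\\
&\le\pi_1\Pr\nolimits_1(\Gamma^c)^{1/k}+\pi_0\Pr\nolimits_0(\Gamma)^{1/k}\le P_{e,T}^{1/k}.
\end{aligned}
$$

At $\tau=\tau_0$, Markov's inequality bounds the sum of the last two terms in (7) by $I$. This proves (6).

Next take $\tau=\tau_0+\Lambda$, where $\Lambda$ is independent of the class and the data and has pdf $\frac12e^{-|\lambda|}$. Since $\cosh u\ge1$, every $u$ satisfies

$$
\Pr(\Lambda<u)\le\tfrac12e^{u},\qquad \Pr(\Lambda\ge u)\le\tfrac12e^{-u}.
$$

Averaging (7) over $\Lambda$ gives $E[P_{e,\phi}(\tau_0+\Lambda)]\le P_{e,T}+I/2$. The infimum over fixed thresholds is at most this average, which proves (5).

Taking $T=\{1\}$ gives the factors $3/2$ and $2$. Finally, $P_{e,T}<P_{e,v}^k$ requires $k\ge2$. Then (5) and $P_{e,v}\le\frac12$ give $P_{e,\phi}<P_{e,v}^2+\frac12P_{e,v}\le P_{e,v}$. ∎

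For example, suppose that $(x_1,x_2)$ is Gaussian with fixed variances and that the attack is a fixed nonzero constant. Then $P_{e,\{1,2\}}\to0$ as $|\rho|\to1$. One sufficiently correlated neighbor, of either sign, therefore makes the Shapley test superior. The correlation required does not depend on $N$ or on the remaining sensors.

#### 2) The Shapley Test Can Be Inferior When $N\ge3$

Our examples are finite models of the following kind. In a *flip model*, sensor 1 observes a label $b$ and a sign $y\in\{\pm1\}$, and sensor $j\ge2$ observes $z_j$. Under $C_0$ the data have a positive pmf $g(b,y,\mathbf z)$ on a finite product set. Under $C_1$ the pmf is $g(b,-y,\mathbf z)$.

Assumption 2 holds in such a model, and reversing $y$ negates $\phi$ and every $v(S)$. We omit $b$ when it takes only one value. The next lemma converts a flip model into a model with a constant additive attack.

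**Lemma III.4.** *Given a flip model, $A\ne0$ and $\delta>0$, there is an everywhere positive pdf on $\mathbb R^N$ with the following property. When the attack adds $A$ to $x_1$, each threshold test on $\phi$ or on any $v(S)$ has error probability within $\delta$ of its value in the flip model.*

*Proof.* Let $h$ be a positive pmf on $\mathbb Z$ that equals $1/(L+2)$ on $\{0,\dots,L\}$. Under $C_0$, draw $(K,b,\mathbf z)$, with $K\in\mathbb Z$, from the pmf

$$
h(\lfloor K/2\rfloor)\,g(b,(-1)^K,\mathbf z).
$$

Divide $[0,1)$ into equal intervals, one for each label. Set $x_1=A(K+\xi)$, with $\xi$ uniform on the interval for $b$. For $j\ge2$, divide $\mathbb R$ into intervals, one for each value of $z_j$, and draw $x_j$ from a fixed positive pdf on the interval for $z_j$. Make these draws independently given $(K,b,\mathbf z)$. The resulting pdf is positive everywhere. Also, $x_1$ determines $(K,b)$, and $x_j$ determines $z_j$.

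The attack changes the pmf of $(K,b,\mathbf z)$ to

$$
h(\lfloor (K-1)/2\rfloor)\,g(b,-(-1)^K,\mathbf z)
$$

and preserves the conditional distribution of $\mathbf x$. On the event $1\le K\le2L$, both factors $h$ equal $1/(L+2)$. This event has probability $L/(L+2)$ under each class. Conditionally on it, $(b,(-1)^K,\mathbf z)$ follows the flip model, and every $v(S)$ takes its flip-model value. Error probabilities therefore differ by at most $2/(L+2)$. Take $L$ large. ∎

**Theorem III.5.** *For every $N\ge3$, all priors and every $A\ne0$, there is an everywhere positive pdf on $\mathbb R^N$ for which the constant additive attack $A$ gives $P_{e,\phi}>P_{e,v}$.*

*Proof.* By Lemma III.4 and the use of idle sensors, it suffices to find a flip model with $N=3$. We use labels $b\in\{0,1,-1\}$ and binary $z_2,z_3$. We leave $g$ unnormalized, since normalization affects neither the likelihood ratios nor the comparison.

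For small $\epsilon>0$, set

$$
g(0,+1,\mathbf z)=\alpha(\mathbf z),\qquad g(0,-1,\mathbf z)=e^{\tau_0}\alpha(\mathbf z)\bigl(1+\epsilon r(\mathbf z)\bigr),
$$

with $\alpha$ and $r$ as follows.

| $(z_2,z_3)$ | $\alpha$ | $r$ | $r_2$ | $r_3$ |
|---|---|---|---|---|
| $(1,0)$ | $1$ | $-1$ | $4$ | $-1/98$ |
| $(1,1)$ | $1$ | $9$ | $4$ | $-45/2$ |
| $(0,1)$ | $1$ | $-54$ | $-54/98$ | $-45/2$ |
| $(0,0)$ | $97$ | $0$ | $-54/98$ | $-1/98$ |

Here $r_j$ is the $\alpha$-weighted mean of $r$ given $z_j$. The overall weighted mean is $\bar r=-0.46$. At $(0,+1,\mathbf z)$ we have $v(1)=\tau_0+\ln(1+\epsilon\bar r)<\tau_0$ and

$$
\phi=\tau_0+\frac\epsilon6\,(2\bar r+r_2+r_3+2r)+O(\epsilon^2).
$$

The quantity in parentheses equals $1.08-1/98$ in the first row and $-1.42$ in the second. It is negative in the other two rows. So for small $\epsilon$, the two tests with threshold $\tau_0$ disagree only in the first row. There $v(1,2,3)=\tau_0+\ln(1-\epsilon)<\tau_0$, so the Shapley decision is strictly worse.

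At $(0,-1,\mathbf z)$ all statistics are negated. If $\tau_0=0$, the same loss occurs again. If $\tau_0\ne0$, both statistics equal $-\tau_0+O(\epsilon)$, and the tests agree.

Fix a small $\epsilon$. On label $0$, the Shapley test with threshold $\tau_0$ then has excess error $\Delta>0$ over the $v(1)$ test. Choose $\eta>0$ so that no value of $\phi$ on this label lies in $J=[\tau_0-\eta,\tau_0+\eta]$.

The other two labels prevent a change of threshold from removing this loss. For $b=\pm1$, set

$$
g(b,+1,\mathbf z)=W,\qquad g(b,-1,\mathbf z)=We^{\tau_0+b\eta}.
$$

On these labels $\phi=v(1)=v(1,2,3)=y(\tau_0+b\eta)$, so the $v(1)$ test makes optimum decisions there. Every Shapley threshold in $J$ therefore has total excess error at least $\Delta$.

A threshold outside $J$ makes a nonoptimum decision at $(b,+1,\mathbf z)$ for one of $b=\pm1$. This costs at least $\pi_0W(1-e^{-\eta})$. Choose $W$ so that this cost exceeds $\Delta$ plus the total weight of label $0$. Then every threshold has excess error at least $\Delta$. ∎

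#### 3) Sharpness of the Bounds

**Theorem III.6.** *Let the priors be equal, so that $\tau_0=0$. The following examples exist with everywhere positive pdfs and a constant additive attack.*

1. *For all $2\le k\le N$ and $T=\{1,\dots,k\}$, there is a sequence of models with $P_{e,T}\to0$ and $P_{e,\phi}=(\frac12+o(1))P_{e,T}^{1/k}$. There is another with $P_{e,T}\to0$ and $P_{e,\phi}(0)=(1+o(1))P_{e,T}^{1/k}$.*
2. *There is an absolute constant $C$ such that, for all large $N$, some model has*
$$
P_{e,\phi}(0)\ge1-\frac{C(\ln N)^2}{\sqrt N}.
$$

*Consequently, the supremum of $P_{e,\phi}(\tau_0)/P_{e,v}$ over all $N$ and all models with $P_{e,v}>0$ is exactly $2$.*

In part 2 the Shapley value almost always has the wrong sign, although each of its terms is an optimum classifier.

*Proof.* By Lemma III.4, with $\delta$ as small as needed in each model, it suffices to construct flip models.

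*Part 1.* Using idle sensors, we may take $N=k$. Under $C_0$, let $y$ and $y'$ be independent signs with

$$
\Pr\nolimits_0(y=1)=\frac{\epsilon}{1+\epsilon},\qquad \Pr\nolimits_0(y'=1)=\frac{\eta}{1+\eta},\qquad 0<\eta<\epsilon<1.
$$

Given these signs, let $(z_2,\dots,z_k)$ be uniform among sign vectors with product $yy'$. The attack reverses both $y$ and $y'=yz_2\cdots z_k$.

Every proper subset of the $z_j$ is uniform and independent of $y$. So $v(S)=y\ln(1/\epsilon)$ for $1\in S\ne T$, while $v(T)=y\ln(1/\epsilon)+y'\ln(1/\eta)$. Hence

$$
P_{e,T}=\frac\eta{1+\eta},\qquad \phi=y\ln\frac1\epsilon+\frac{y'}k\ln\frac1\eta .
$$

Let $\epsilon\to0$. If $\eta=\epsilon^k$, then $\phi=0$ on $\{y\ne y'\}$. This event has probability $(1+o(1))\epsilon$ under each class, so every threshold has error at least $(\frac12+o(1))\epsilon$.

If instead $\eta=(1+\epsilon)\epsilon^k$, then $\phi$ has the sign of $y$, and $P_{e,\phi}(0)=\epsilon/(1+\epsilon)$. In both cases $P_{e,T}^{1/k}=(1+o(1))\epsilon$. Together with (5), this proves part 1.

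*Part 2.* Using one idle sensor if necessary, we may take $N$ even. For $s=\pm1$, define these pmfs on $\{\pm1\}^{N-1}$:

- $U_s$ is uniform on the vectors with coordinate sum $s$, and $U=(U_1+U_{-1})/2$.
- $D_s$ has independent coordinates with mean $s\mu$, where $\mu=N^{-1/2}$.

For $0<\epsilon<1/4$, put

$$
g_s=(1-2\epsilon)U_{-s}+\epsilon U+\epsilon D_s,\qquad g(y,\mathbf z)=\tfrac12g_{-y}(\mathbf z).
$$

In this flip model $\phi=y\Psi(\mathbf z)$, where $\Psi$ is odd and invariant under permutations of the coordinates. Let $\psi$ be its value on the vectors with sum $1$.

With probability at least $1-2\epsilon$, the coordinate sum equals $y$ under $C_0$ and $-y$ under $C_1$. Therefore

$$
\psi>0\quad\Longrightarrow\quad P_{e,\phi}(0)\ge1-2\epsilon. \tag{8}
$$

To estimate $\psi$, fix $0\le j\le N-1$, and use the same symbols for the marginal pmfs of the first $j$ coordinates. Let $B$ be the sum of these coordinates, and put

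$$
\theta_j=\frac{B}{N-j},\qquad \ell_j=\ln\frac{g_1}{g_{-1}}.
$$

The pmf $U$ describes the initial terms of a uniformly random sequence of $N$ signs with sum zero. Conditioning the last sign to be $-s$ gives $U_s$. Given the first $j$ signs, the last sign has mean $-\theta_j$. Hence $U_s=(1+s\theta_j)U$, and $|\theta_j|\le1$ on the support of $U$.

Now average (2) under $U_1$. Each cardinality has weight $1/N$, the function $\ell_j$ is odd, and $U$ is symmetric. This gives

$$
N\psi=\sum_{j=0}^{N-1}E_{U_1}[\ell_j]=\sum_{j=0}^{N-1}E_U[\theta_j\ell_j]. \tag{9}
$$

On the support of $U$, set $d_s=D_s/U$ and $a_\pm=1-\epsilon\pm(1-2\epsilon)\theta_j$. If $B\ge0$, then $d_1\ge d_{-1}$ and $0<a_-\le\min(1,a_+)$. So

$$
\ell_j=\ln\frac{a_-+\epsilon d_1}{a_-+\epsilon d_{-1}}+\ln\frac{a_-+\epsilon d_{-1}}{a_++\epsilon d_{-1}}
\ge R_j-\ln\frac{a_+}{a_-},
$$

where

$$
R_j=\ln\frac{1+\epsilon d_1}{1+\epsilon d_{-1}}\ge0.
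$$

As a function of $\theta_j\in[0,1]$, $\ln(a_+/a_-)$ is convex, vanishes at $0$, and is at most $\ln(2/\epsilon)$ at $1$. It is therefore at most $\theta_j\ln(2/\epsilon)$. Since $\theta_j\ell_j$ is even,

$$
E_U[\theta_j\ell_j]\ge2E_U[\theta_jR_j\mathbf 1_{B>0}]-\ln(2/\epsilon)\,E_U[\theta_j^2]. \tag{10}
$$

Under $U$, distinct coordinates have covariance $-1/(N-1)$. Thus $E_U[B^2]=j(N-j)/(N-1)$, and

$$
\sum_{j=0}^{N-1}E_U[\theta_j^2]\le\sum_{j=0}^{N-1}\frac1{N-j}\le1+\ln N. \tag{11}
$$

For the first term in (10), keep only $N/4\le j\le N/2$ and $\sqrt N\le B\le2\sqrt N$. Let $Y_m$ be a sum of $m$ independent fair signs. At each point of this range,

$$
2^jU=\frac{\Pr(Y_{N-j}=-B)}{\Pr(Y_N=0)},\qquad
2^jD_s=(1-\mu^2)^{j/2}\Bigl(\frac{1+\mu}{1-\mu}\Bigr)^{sB/2}. \tag{12}
$$

The de Moivre–Laplace theorem [13, Ch. VII] states that $\Pr(Y_m=u)\sim\sqrt{2/(\pi m)}\,e^{-u^2/(2m)}$, uniformly over $u\equiv m\pmod 2$ with $|u|/\sqrt m$ bounded. So for large $N$, both quantities in (12) lie between positive absolute constants. The same is then true of $d_1$ and $d_{-1}$. Moreover, $d_1/d_{-1}\ge e^{2\mu B}\ge e^2$. Hence

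$$
R_j\ge\frac{\epsilon(d_1-d_{-1})}{1+\epsilon d_1}\ge c_1\epsilon
$$

for an absolute constant $c_1>0$.

On this range $\theta_j\ge N^{-1/2}$. By (12), its $U$-probability is at least a constant times $\Pr(2\le Y_j/\sqrt j\le2\sqrt2)$, which is bounded away from zero by the central limit theorem. There are at least $N/5$ such values of $j$ for large $N$. Combining (9)–(11), we obtain

$$
N\psi\ge c_2\,\epsilon\sqrt N-(1+\ln N)\ln(2/\epsilon)
$$

for an absolute constant $c_2>0$. With $\epsilon=3(\ln N)^2/(c_2\sqrt N)$, the right side is positive for large $N$. Part 2 now follows from (8).

The final statement follows from part 2, the bound $P_{e,v}\le\frac12$, and (6). ∎

### C. Repeated Observations

The losses above disappear when enough data are collected. The next theorem also identifies exactly when the identity $\phi=v(1)$, proved in [1, Thm. III.1] for independent sensors, holds under our assumptions.

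**Theorem III.7.** *Suppose $f(\cdot|C_0)$ and $f(\cdot|C_1)$ are positive on the same set. Let the classifiers use $m$ observation vectors that are independent and identically distributed given the class.*

1. *If $v(\mathcal N)=v(1)$ almost surely for $m=1$, then $\phi=v(1)$ almost surely for every $m$.*
2. *Otherwise, $P_{e,\phi}/P_{e,v}\to0$ exponentially fast as $m\to\infty$.*

*Proof.* All the statistics add over the $m$ vectors. For one vector and $S\subseteq S'$, we have $e^{v(S)}=E_0[e^{v(S')}\mid x_S]$. In case 1 this gives $v(S)=v(1)$ for all $S\ni1$, which proves the claim.

In case 2, let $q_S(t)=E_0[e^{tv(S)}]=E_1[e^{-(1-t)v(S)}]$ for one vector. The function $q_{\{1\}}$ is continuous and convex on $[0,1]$ and equals $1$ at both ends. It therefore has a minimizer $t\in(0,1)$. Chernoff's theorem [12] states that $m^{-1}\ln P_{e,v}\to\ln q_{\{1\}}(t)$.

Conditional Jensen's inequality gives $q_S(t)\le q_{\{1\}}(t)$ for $S\ni1$. The inequality is strict for $S=\mathcal N$, because $u\mapsto u^t$ is strictly concave. Hence

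$$
q:=\prod_{S\ni1}q_S(t)^{w_S}<q_{\{1\}}(t).
$$

By Hölder's inequality, both $E_0[e^{t\phi}]$ and $E_1[e^{-(1-t)\phi}]$ are at most $q$ for one vector. Markov's inequality then gives $P_{e,\phi}(0)\le q^m$ for $m$ vectors, which proves the claim. ∎

## IV. Numerical Results

The values below come from explicit formulas and involve no simulation.

*1) Two Gaussian sensors.* Take equal priors, zero means, common standard deviation $\sigma$ and a constant attack $A$. Then $\phi$ is an affine function of $(2-\rho^2)x_1-\rho x_2$. This combination has variance $\sigma^2(1-\rho^2)(4-3\rho^2)$. With $Q$ the standard Gaussian tail function,

$$
P_{e,\phi}=Q\!\left(\frac{|A|}{2\sigma}\cdot\frac{2-\rho^2}{\sqrt{(1-\rho^2)(4-3\rho^2)}}\right).
$$

**Table I.** Error probabilities for $A=3$ and $\sigma=2$.

| $\rho$ | $P_{e,v}$ | $P_{e,\phi}$ | $P_{e,\{1,2\}}$ |
|---|---|---|---|
| $\pm0.8$ | 0.227 | 0.119 | 0.106 |
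| $\pm0.9$ | 0.227 | 0.051 | 0.043 |

These values agree with Corollary III.2. The Shapley entries differ from those in [1, Table II], where the value $0.0305$ for $\rho=0.8$ is below the optimum error probability $0.106$.

*2) Three binary sensors.* Table II specifies a small flip model that illustrates Theorem III.5 with equal priors.

**Table II.** A model in which the optimized Shapley test is inferior.

| $(z_2,z_3)$ | $19700\,g(+1,\mathbf z)$ | $19700\,g(-1,\mathbf z)$ | $e^{6\phi}$ at $y=+1$ |
|---|---|---|---|
| $(0,1)$ | 290 | 10 | 0.0001 |
| $(1,1)$ | 10 | 20 | 0.5457 |
| $(0,0)$ | 9690 | 9661 | 0.9035 |
| $(1,0)$ | 10 | 9 | 1.1017 |

As $\tau$ increases through the eight values of $\phi$, the quantity $39400\,P_{e,\phi}(\tau)$ takes the values

$$
19700,\ 19420,\ 19430,\ 19401,\ 19402,\ 19401,\ 19430,\ 19420,\ 19700.
$$

Since $39400\,P_{e,v}=19400$, the Shapley test is worse at every threshold, although by a small margin.

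## V. Conclusion

With optimum classifiers and one sensor subject to attack, the Shapley test is guaranteed to be at least as good as the single-sensor test exactly when $N\le2$. In any network, an error probability $p$ attainable from $k$ sensors that include the tested one gives a Shapley error probability of at most $p+\frac12p^{1/k}$. This bound is asymptotically attained for every $k\ge2$. At the Bayes threshold, the worst-case ratio to the single-sensor test is exactly $2$.

We have not determined the worst-case ratio for the optimized threshold. It is at most $3/2$, and our examples exceed $1$ only slightly. Simultaneous attacks on several dependent sensors also remain to be studied.
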